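\documentclass[12pt, journal, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On the Capacity of Broadcast Channels with Output Permutations Known Only to the Transmitter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite-alphabet memoryless broadcast channel with $k$ receivers is considered, in which each receiver observes its $n$ outputs in a permuted order. The permutations are known to the transmitter but not to the receivers, and they move no symbol by more than $\Delta_n$ positions. It is shown that if $\Delta_n\to\infty$, however slowly, and $\Delta_n=o(n)$, then the private-message capacity region of every such channel is Marton's region with time sharing and without superposition variables. Perfect feedback does not enlarge the region, and outside it the probability of correct decoding vanishes exponentially. The characterization extends to arbitrary message demands and message side information. For unrestricted permutations, the closed convex hull of the private-message capacity region is determined. The converse also applies to the ordinary synchronous broadcast channel whenever the decoders are drawn independently from permutation-invariant ensembles, whatever the encoder.
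\end{abstract}

\section{Introduction}

The broadcast channel was introduced by Cover \cite{cover}. Marton \cite{marton} gave a general coding scheme for it, whose central step is a search for a jointly typical collection of codewords, one from each receiver's codebook \cite{egvdm,egk}. Used alone, this step achieves the rates satisfying
\begin{align}
\sum_{l\in\mathcal S}R_l\le \sum_{l\in\mathcal S}I(U_l;Y_l)-D\Big(P_{U_{\mathcal S}}\Big\|\prod_{l\in\mathcal S}P_{U_l}\Big)
\label{eq:intro}
\end{align}
for every set $\mathcal S$ of receivers. Several kinds of codes do better. Superposition variables improve on \eqref{eq:intro} even for degraded channels \cite{gea}. Coset codes give further gains with three receivers \cite{pp}, and feedback can enlarge the capacity region \cite{dueck}. Huang, Liu and Liu \cite{hll} recently showed that Marton's full two-receiver region is not optimal. A subsequent preprint \cite{oneuse} describes the two-receiver capacity region by a formula with additional auxiliary variables.

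All of these improvements assume that the receivers agree on the order of the symbols. Shirani, Garg and Erkip \cite{sge} drew attention to the dependence of typicality arguments on such synchronism. Motivated by asynchronous communication and by graph matching, they bounded the probability that $k$ correlated i.i.d.\ sequences are jointly typical after each has undergone its own permutation. When no two of the permutations agree at any index, their exponent is a fraction of the divergence in \eqref{eq:intro}. They developed the application to graph matching in \cite{sge2}. The communication question remains: what can a network achieve when its terminals do not share an ordering? A converse for this question must handle sequences which are far from i.i.d., and which may be chosen as a function of the permutations.

In this paper, we answer the question for finite-alphabet memoryless broadcast channels with any number of receivers. Each receiver sees a permutation of its outputs which moves no symbol by more than $\Delta_n$ positions. The transmitter knows the permutations, whereas the decoders are fixed in advance. A single receiver loses nothing in this model, since the transmitter can undo its permutation. The model therefore isolates the value of a \textit{common} ordering. We prove the following (Theorem \ref{th:cap}).
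\begin{itemize}
\item If $\Delta_n\to\infty$ and $\Delta_n=o(n)$, the private-message capacity region is the closed convex hull of the rates in \eqref{eq:intro}, with or without feedback. An exponential strong converse holds.
\item Under the same assumptions, the capacity region is determined for every pattern of demands and message side information. It is optimal to send each receiver a private copy of what it wants.
\item For unrestricted permutations, the private-message capacity region has the same closed convex hull. This determines every weighted sum capacity.
\end{itemize}

Asynchronism has mostly been modeled by unknown delays. For the multiple-access channel, delays of order $o(n)$ leave the capacity region unchanged \cite{cmp}, and unrestricted delays remove the convex hull \cite{poltyrev,hh}. Unbounded sublinear delays make source-channel separation optimal in certain Gaussian networks \cite{saffar}. In the noisy permutation channel \cite{tp}, no terminal knows the permutation and only $O(\log n)$ bits can be sent.

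The closest earlier converses concern particular random codes. Sen, Lim and Kim \cite{slk} found the rates achieved by Marton's random ensemble under optimal decoding, and Bandemer, El Gamal and Kim \cite{bek} treated random superposition codes in interference networks. Shirani and Pradhan \cite{sp} showed that a class of single-letter ensembles, one of whose defining properties is permutation invariance, is suboptimal in some networks. Our converse assumes nothing about the structure of the code. It implies a converse for all independent permutation-invariant decoder ensembles in the synchronous channel (Corollary \ref{cor:ens}).

The main new step is a chain rule in which the positions of a block of symbols are revealed at the moment its outputs are discarded. Each increment produces both terms of \eqref{eq:intro}. Several other ingredients are borrowed. Removing a small part of a large system and comparing the two is the cavity scheme of Aizenman, Sims and Starr \cite{ass}. Lemma \ref{lem:erase} is a variant of the pinning lemma of Montanari \cite{montanari} and of Raghavendra and Tan \cite{rt}. Conditioning on correct decoding follows Gu and Effros \cite{ge} and Tyagi and Watanabe \cite{tw}. The direct part combines Marton's code with Ahlswede's elimination technique \cite{ahlswede}.

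Section \ref{sec:prelim} defines the permutations and the rate region. Section \ref{sec:info} bounds the information carried by a collection of permuted output sequences. Section \ref{sec:cap} derives the capacity results, and Section \ref{sec:con} concludes. The proofs are in the appendices.

\textit{Notation:} Logarithms are natural and all alphabets are finite. We write $[n]=\{1,\dots,n\}$, $x^n=(x_1,\dots,x_n)$ and $U_{\mathcal S}=(U_l)_{l\in\mathcal S}$. The total correlation is
\[
\TC(U_{\mathcal S})=D\Big(P_{U_{\mathcal S}}\Big\|\prod_{l\in\mathcal S}P_{U_l}\Big)=\sum_{l\in\mathcal S}H(U_l)-H(U_{\mathcal S}).
\]
The type of a sequence is its empirical distribution. A subscript, as in $H_\tau$, indicates the distribution under which a quantity is computed. As in \cite{sge}, sequences are jointly $\epsilon$-typical if every entry of their joint type is within $\epsilon$ of the corresponding probability.

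\section{Preliminaries}
\label{sec:prelim}

Throughout, $W(y_1,\dots,y_k|x)$ is a memoryless broadcast channel with input alphabet $\mathcal X$, output alphabets $\mathcal Y_l$ and marginal channels $W_l$. The output at time $i$ is $Y_i=(Y_{1,i},\dots,Y_{k,i})$, and $Y_l^n=(Y_{l,i})_{i\in[n]}$. In single-letter expressions, $Y_l$ is the output at receiver $l$.

\begin{Definition}[\bf Displacement]
For a permutation $\pi$ of $[n]$, let $\pi(y^n)=(y_{\pi(s)})_{s\in[n]}$. The indices of $y^n$ are called \textit{times} and those of $\pi(y^n)$ are called \textit{slots}, so time $i$ occupies slot $\pi^{-1}(i)$. The displacement of a permutation vector $(\pi_1,\dots,\pi_k)$ is $\max_{l,s}|\pi_l(s)-s|$.
\end{Definition}

\begin{Definition}[\bf Frame Permutation]
A permutation of $[n]$ is an $L$-frame permutation if it maps each interval $\{(f-1)L+1,\dots,fL\}$, $1\le f\le\lfloor n/L\rfloor$, to itself and fixes the remaining indices. Its displacement is less than $L$.
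\end{Definition}

\begin{Definition}[\bf Marton Region without Superposition]
\label{def:region}
Let $(U_{[k]},X,Y_{[k]})$ have a distribution of the form $P_{U_{[k]}X}W$. For $\mathcal S\subseteq[k]$, define
\[
G(U_{\mathcal S})=\sum_{l\in\mathcal S}I(U_l;Y_l)-\TC(U_{\mathcal S}),
\]
with $G(U_\emptyset)=0$. The set $\mathcal R_0$ consists of all $R\in\mathbb R_+^k$ such that, for some such distribution, $\sum_{l\in\mathcal S}R_l\le G(U_{\mathcal S})$ for every $\mathcal S$. Its closed convex hull is denoted by $\mathcal R$. For $\lambda\in\mathbb R_+^k$, let
\[
\beta(\lambda)=\max_{R\in\mathcal R}\sum_{l}\lambda_lR_l .
\]
\end{Definition}

\begin{Example}
\label{ex:same}
Suppose that all marginal channels are equal and have capacity $C$. Then
\[
G(U_{[k]})=H(U_{[k]})-\sum_lH(U_l|Y_1)\le I(U_{[k]};Y_1)\le C .
\]
Time sharing attains this bound, so $\mathcal R=\{R\in\mathbb R_+^k:\sum_lR_l\le C\}$.
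\end{Example}

We use two known results. The first is the Donsker--Varadhan inequality: for probability measures $\Gamma,\Lambda$ and a bounded function $f$,
\begin{align}
\E_\Gamma f\le D(\Gamma\|\Lambda)+\log \E_\Lambda e^{f}.
\label{eq:dv}
\end{align}
The second is the multivariate covering lemma.

\begin{Lemma}[{\cite[Lemma 8.2]{egk}}]
\label{lem:cover}
For each $l\in[k]$, draw $\lceil e^{nr_l}\rceil$ sequences from $P_{U_l}^{\otimes n}$, all independently. Suppose that $\sum_{l\in\mathcal S}r_l>\TC(U_{\mathcal S})$ for every nonempty $\mathcal S$, and let $\epsilon>0$. Then, with probability tending to one, one sequence can be chosen for each $l$ so that the chosen sequences are jointly $\epsilon$-typical for $P_{U_{[k]}}$.
\end{Lemma}

\section{Information Carried by Collections of Permuted Sequences}
\label{sec:info}

We first bound the information that the permuted outputs can carry about any variable which is independent of the permutations.

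\begin{Definition}[\bf Permuted Broadcast System]
An $(n,L)$-system consists of the following random variables.
\\i) A variable $M$ with an arbitrary finite alphabet.
\\ii) A vector $\Pi=(\Pi_1,\dots,\Pi_k)$ of independent, uniformly distributed $L$-frame permutations of $[n]$, which is independent of $M$.
\\iii) Inputs $X^n$ and outputs $Y^n$ such that, given $(M,\Pi,X^i,Y^{i-1})$, the output $Y_i$ has distribution $W(\cdot|X_i)$.
\\The observation of receiver $l$ is $Z_l=\Pi_l(Y_l^n)$.
\end{Definition}

The input $X_i$ may thus depend on $M$, on all the permutations, on all past outputs and on private randomness.

\begin{Theorem}
\label{th:info}
For every channel $W$ and every $\epsilon>0$, there exist $L,n_0\in\mathbb N$ and $\gamma>0$ with the following property. For every $(n,L)$-system with $n\ge n_0$, every event $\mathcal E$ with $P(\mathcal E)\ge e^{-\gamma n}$, and every $\lambda\in[0,1]^k$,
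\begin{align}
\sum_{l=1}^k\lambda_l\,I_Q(M;Z_l)\le n\big(\beta(\lambda)+\epsilon\big),\qquad\text{where } Q=P(\cdot\,|\,\mathcal E).
\label{eq:main}
\end{align}
\end{Theorem}
\begin{proof}
Appendix \ref{ap:info}.
\end{proof}

\begin{Remark}
The frame length $L$ does not grow with $n$, and the inputs may be coded across all frames. The choice $P(\mathcal E)=1$ gives an ordinary information inequality. General events are needed for the strong converse.
\end{Remark}

The appearance of $\mathcal R$ in \eqref{eq:main} can be explained as follows. We need a lower bound on $H(Z_1,\dots,Z_k|M)$. Working backward in time, we reveal which slots belong to a short block of times, and we delete the outputs in those slots. Each deleted slot is labeled by a prediction of its content from the outputs that remain. These labels play the role of $U_1,\dots,U_k$. Deleting the outputs lowers the entropy by about $\sum_lH(Y_l|U_l)$ per time. Revealing the slots lowers it by at least about $\TC(U_{[k]})$ per time, because randomly aligned labels would rarely have the observed joint type. Subtracting both amounts from $\sum_lH(Y_l)$ leaves $G(U_{[k]})$.

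Three lemmas make this precise. The first is the standard estimate for the joint type of independently permuted sequences.

\begin{Lemma}
\label{lem:types}
Let $v_l\in\mathcal V_l^m$, $l\in[a]$, be fixed sequences. Apply independent uniform permutations to them, and let $\tau$ be the resulting joint type. Then
\[
\E\, e^{m\TC_\tau(V_{[a]})}\le(m+1)^{\prod_l|\mathcal V_l|+\sum_l|\mathcal V_l|}.
\]
\end{Lemma}
\begin{proof}
Appendix \ref{ap:types}.
\end{proof}

The second lemma shows that, after a few erasures, a small random set of entries of any array is nearly independent given all the other entries.

\begin{Lemma}
\label{lem:erase}
Let $(Z_s)_{s\in\Omega}$ be a finite family of random variables, each taking at most $d-1$ values. Obtain $\bar Z_s$ by erasing $Z_s$ with probability $\delta\in(0,1)$, independently of everything else. Fix $a\le k$ disjoint subsets of $\Omega$, each of size $N\ge m$. Let $\mathcal C$ be the union of independent uniform $m$-element subsets of these $a$ sets. Then
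\[
\E_{\mathcal C}\Big[\sum_{s\in\mathcal C}H(\bar Z_s|\bar Z_{\Omega\setminus\mathcal C})-H(\bar Z_{\mathcal C}|\bar Z_{\Omega\setminus\mathcal C})\Big]\le (km)^2\,p_\delta(N-m)\log d .
\]
Here the entropies are computed for each fixed value of $\mathcal C$, and $p_\delta(r)$ is the largest point mass of the $\mathrm{Bin}(r,1-\delta)$ distribution. In particular, the bound tends to zero as $N\to\infty$.
\end{Lemma}
\begin{proof}
Appendix \ref{ap:erase}.
\end{proof}

To bound a weighted sum, we apply the chain rule separately to the receiver sets $[1],[2],\dots,[k]$. This produces different auxiliary variables for different sets, whereas Definition \ref{def:region} requires a single choice. The third lemma supplies one.

\begin{Lemma}
\label{lem:nest}
Let $(V_{[k]},X,Y_{[k]})$ have a distribution of the form $P_{V_{[k]}X}W$. Let $V_l^{(k)}=V_l$, and for $l\le a<k$ let $V_l^{(a)}$ be a function of $V_l^{(a+1)}$. If $\lambda_1\ge\dots\ge\lambda_k\ge\lambda_{k+1}=0$, then
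\[
\sum_{a=1}^k(\lambda_a-\lambda_{a+1})\,G\big(V^{(a)}_{[a]}\big)\le\beta(\lambda).
\]
\end{Lemma}
\begin{proof}
Appendix \ref{ap:nest}.
\end{proof}

\section{Capacity of Broadcast Channels with Permuted Outputs}
\label{sec:cap}

Let $M_1,\dots,M_r$ be independent messages, where $M_j$ is uniform on $[\lceil e^{nR_j}\rceil]$. Receiver $l$ demands the messages indexed by $\mathcal D_l\subseteq[r]$ and already knows those indexed by $\mathcal K_l\subseteq[r]\setminus\mathcal D_l$. Its \textit{load} is
\[
\ell_l(R)=\sum_{j\in\mathcal D_l}R_j ,
\]
and $\ell(R)=(\ell_1(R),\dots,\ell_k(R))$. The private-message problem is the case $r=k$, $\mathcal D_l=\{l\}$, $\mathcal K_l=\emptyset$, in which $\ell(R)=R$.

\begin{Definition}[\bf Capacity Region]
A code consists of an encoder and $k$ decoders. The encoder may be randomized. It chooses $X_i$ from the messages and the permutation vector $\pi=(\pi_1,\dots,\pi_k)$. If there is feedback, it also sees $Y^{i-1}$. Decoder $l$ is a function of $(\pi_l(Y_l^n),M_{\mathcal K_l})$, and this function does not depend on $\pi$. Let $P_c(\pi)$ be the probability that all decoders are correct.

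Given a sequence $(\Delta_n)$, the rate vector $R$ is achievable if there are codes with $\min_\pi P_c(\pi)\to1$, where $\pi$ ranges over the permutation vectors of displacement at most $\Delta_n$. The capacity region is the closure of the set of achievable rate vectors.
\end{Definition}

\begin{Theorem}
\label{th:cap}
The following hold for every channel $W$ and all sets $\mathcal D_l,\mathcal K_l$.
\\i) If $\ell(R)\notin\mathcal R$, there exist $L$ and $\gamma>0$ such that, for all large $n$, every code of rate $R$, with or without feedback, satisfies
\[
\E\,P_c(\Pi)\le e^{-\gamma n},
\]
where $\Pi$ is a vector of independent uniform $L$-frame permutations.
\\ii) If $\Delta_n\to\infty$ and $\Delta_n=o(n)$, the capacity region, with or without feedback, is
\[
\{R\in\mathbb R_+^r:\ \ell(R)\in\mathcal R\}.
\]
iii) If it is only assumed that $\Delta_n\to\infty$, the capacity region, with or without feedback, contains $\{R:\ell(R)\in\mathcal R_0\}$ and is contained in $\{R:\ell(R)\in\mathcal R\}$. In particular, for private messages its closed convex hull is $\mathcal R$.
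\end{Theorem}
\begin{proof}
Appendix \ref{ap:cap}.
\end{proof}

For two-receiver semideterministic channels with private messages and no feedback, the synchronous capacity region is already $\mathcal R$ \cite{marton,gp}, so the permutations in part ii) cost nothing. For the degraded channels of \cite{gea} they cause a strict loss. The next two examples show how large the loss can be. Both are in the setting of part ii).

\begin{Example}
\label{ex:common}
Suppose that the $k$ receivers of Example \ref{ex:same} all demand the same message. The synchronous capacity is $C$. With permuted outputs it is $C/k$, although the transmitter knows every permutation.
\end{Example}

\begin{Example}
In Dueck's channel \cite{dueck,egk}, the input consists of three bits $(B_0,B_1,B_2)$, and $Y_l=(B_0,B_l\oplus S)$ for $l=1,2$, where $S$ is a uniform noise bit. With feedback and a common ordering, the transmitter uses $B_0$ to send the previous noise bit and achieves $R_1=R_2=\log2$. On the other hand, $I(U_l;Y_l)=I(U_l;B_0)$, so Example \ref{ex:same} gives $\mathcal R=\{R_1+R_2\le\log 2\}$. The permutations therefore halve the feedback sum capacity.
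\end{Example}

\begin{Remark}
No fixed displacement $\Delta$ suffices for all channels. In Example \ref{ex:common}, take a noiseless channel with $q(2\Delta+1)$ inputs. The transmitter can tag each symbol with its time modulo $2\Delta+1$, which lets every receiver restore the order. The common rate $\log q$ is then achievable, and it exceeds $C/k$ when $k\ge2$ and $q>2\Delta+1$.
\end{Remark}

\begin{Remark}
Parts ii) and iii) remain true if the receivers are also given a variable with $e^{o(n)}$ possible values, such as a partial description of the permutations. Indeed, fixing this variable at its best value lowers $\E P_c(\Pi)$ by a factor of at most $e^{o(n)}$, and part i) then applies.
\end{Remark}

Part i) also has a consequence for the channel without permutations. Call a random decoder $\Phi_l$ \textit{permutation invariant} if, for each permutation $\pi$ of $[n]$, the random function $\Phi_l\circ\pi$ has the same distribution as $\Phi_l$. Here $\pi$ acts on the received sequence.

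\begin{Corollary}
\label{cor:ens}
Consider the synchronous broadcast channel. Let the decoders $\Phi_1,\dots,\Phi_k$ be independent and permutation invariant. Let the encoder be chosen with knowledge of all the decoders, and allow it to use feedback. If $\ell(R)\notin\mathcal R$, the expected probability of correct decoding vanishes exponentially in $n$.
\end{Corollary}
\begin{proof}
Appendix \ref{ap:ens}.
\end{proof}

The corollary covers independent i.i.d.\ or constant-composition codebooks, independent random linear codes, and arbitrary decoders preceded by independent uniform interleavers.

\section{Conclusion}
\label{sec:con}

We have determined the capacity region of finite-alphabet memoryless broadcast channels whose outputs undergo permutations of unbounded but sublinear displacement, known only to the transmitter. Joint typicality encoding with independent codebooks and time sharing is optimal. Superposition, algebraic structure, feedback, shared demands and message side information bring no further gain. Three questions remain. For unrestricted permutations, we have not decided whether the private-message region is the closure of $\mathcal R_0$. The frame length produced by the proof is very large, and its true dependence on the gap to $\mathcal R$ is not known. Finally, we have not bounded the alphabets of the auxiliary variables in Definition \ref{def:region}.

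\appendices

\section{Proof of Theorem \ref{th:info}}
\label{ap:info}

Let $d=1+\max_l|\mathcal Y_l|$. Fix $\delta\in(0,1/2)$ and put $K=\lceil1/\delta\rceil$. We write $o_\delta$ for any quantity bounded by a function of $(\delta,W)$ which tends to zero with $\delta$. We write $c$ for constants depending only on $(\delta,W)$. The other parameters are chosen in the following order.
\begin{itemize}
\item The integer $m_0$ is so large that the terms $c\log(m+1)/m$ below are at most $\delta$ for all $m\ge m_0$. It is also large enough for Step 6.
\item For $0\le j<K$, the integer $m_{j+1}$ is a multiple of $m_j$, large enough in terms of $(m_j,\delta,W)$ for Step 4. We set $L=m_K$.
\item The number $\gamma\in(0,\delta]$ makes $\gamma L$ small enough for Step 6.
\end{itemize}
These choices do not depend on $n$, the system, $\mathcal E$ or $\lambda$.

We prove \eqref{eq:main} with $o_\delta$ in place of $\epsilon$ when $L$ divides $n$. The general case follows by discarding the last $n\bmod L$ times, halving $\gamma$ and taking $n_0$ large, since the discarded outputs change each mutual information by at most $L\log d$.

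Relabel the receivers so that $\lambda_1\ge\dots\ge\lambda_k$. Let $J_l=\Pi_l^{-1}$, so that $J_l(i)$ is the slot of time $i$ at receiver $l$. Unless indicated otherwise, entropies and expectations are taken under $Q$. Note that
\begin{align}
D(Q\|P)=\log\frac1{P(\mathcal E)}\le\gamma n.
\label{eq:budget}
\end{align}

\textit{Step 1: Erasures.}
Enlarge the probability space and erase each slot of each $Z_l$ with probability $\delta$, independently of the system and of $\mathcal E$. Denote the result by $\bar Z_l$, its entry in slot $s$ by $\bar Z_{(l,s)}$, and put $\bar Y_{l,i}=\bar Z_{(l,J_l(i))}$. Under both $P$ and $Q$, the erasure indicators are i.i.d.\ and independent of $(M,\Pi,X^n,Y^n)$. Since $H(Z_l|\bar Z_l)\le\delta n\log d$,
\begin{align}
I(M;Z_l)\le I(M;\bar Z_l)+\delta n\log d.
\label{eq:erase}
\end{align}
Let $\bar W$ be the channel $W$ followed by these erasures.

\textit{Step 2: Choice of scale.}
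For $0\le j\le K$, divide the times into consecutive intervals of length $m_j$. Let $h_{l,j}$ be the expected entropy of the type of $(\bar Y_{l,i})_{i\in\mathcal I}$, averaged over these intervals $\mathcal I$. It lies in $[0,\log d]$, and by concavity it is nondecreasing in $j$. Hence there is a $j<K$ such that
\[
\sum_l(h_{l,j+1}-h_{l,j})\le k\delta\log d .
\]
Fix this $j$ and set $m=m_j$, $N=m_{j+1}$ and $g=n/m$. The intervals of length $m$ are called \textit{blocks} and are denoted, in time order, by $\mathcal B_1,\dots,\mathcal B_g$. The intervals of length $N$ are called \textit{segments}.

Let $F$ be the list of the sets $J_l(\mathcal I)$, where $l\in[k]$ and $\mathcal I$ is a segment. Since $M$ and $\Pi$ are independent under $P$,
\[
I(M;F)\le D(Q_{M\Pi}\|P_MP_\Pi)\le\gamma n .
\]
Thus $I(M;\bar Z_l)\le H(\bar Z_l|F)-H(\bar Z_l|M,F)+\gamma n$. Given $F$, the sequence $\bar Z_l$ is specified by its type on each set $J_l(\mathcal I)$ and by an index in each of the type classes. Therefore
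\[
H(\bar Z_l|F)\le nh_{l,j+1}+\frac nN\,d\log(N+1)\le n(h_{l,j}+o_\delta).
\]
Together with \eqref{eq:erase} and subadditivity of entropy, this gives, for every $a\in[k]$,
\begin{align}
\sum_{l\le a}I(M;Z_l)\le n\sum_{l\le a}h_{l,j}-H(\bar Z_1,\dots,\bar Z_a|M,F)+n\,o_\delta .
\label{eq:start}
\end{align}

\textit{Step 3: The chain rule.}
Fix $a\in[k]$. For $0\le b\le g$, define
\begin{align*}
T_b&=\big(M,F,(J_l(i))_{l\in[k],\,i>bm}\big),\\
\Omega_b&=\{(l,J_l(i)):l\le a,\ i\le bm\},\\
\Psi_b&=H(\bar Z_{\Omega_b}|T_b).
\end{align*}
The set $\Omega_b$ is a function of $T_b$, and the array $\bar Z_{\Omega_b}$ is indexed by slots, not by times. We have $\Psi_0=0$ and $\Psi_g=H(\bar Z_1,\dots,\bar Z_a|M,F)$.

For $b\ge1$, let $A_b=(J_l(i))_{l\in[k],\,i\in\mathcal B_b}$, so that $T_{b-1}=(T_b,A_b)$. Let $\mathcal C_b=\Omega_b\setminus\Omega_{b-1}$, which is a function of $A_b$. Suppose that $\mathcal B_b$ is the $t_b$th block of its segment $\mathcal I$. At receiver $l$, call a slot in $J_l(\mathcal I)$ \textit{free} if it is not occupied by a time greater than $bm$. The free slots are determined by $T_b$, and each receiver has $t_bm$ of them. Under $P$ and given $T_b$, the variable $A_b$ consists of independent uniform injections of $\mathcal B_b$ into the free slots of the $k$ receivers. Call this distribution $\rho(\cdot|T_b)$, and put
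\[
\kappa_b=\E\,D\big(Q_{A_b|T_b}\,\|\,\rho(\cdot|T_b)\big).
\]
By the chain rule for divergence and \eqref{eq:budget}, $\sum_b\kappa_b\le\gamma n$.

Let $\mu_t$ be the distribution of $\bar Z_{\Omega_b}$ under $Q$ given $T_b=t$. We use the same symbol for its marginals and conditionals on specified sets of slots. Consider two distributions on triples $(t,\alpha,z)$, where $t$ is a value of $T_b$, $\alpha$ is a value of $A_b$, and $z$ is an array on the set $\Omega_{b-1}$ determined by $(t,\alpha)$:
\begin{align*}
\Gamma_b(t,\alpha,z)&=Q(T_b=t,A_b=\alpha,\bar Z_{\Omega_{b-1}}=z),\\
\Lambda_b(t,\alpha,z)&=Q(T_b=t)\,\rho(\alpha|t)\,\mu_t(z).
\end{align*}
Under $\Lambda_b$ and given $T_b$, the deleted slots are chosen independently of the array. We have $\Gamma_b\ll\Lambda_b$. Put $D_b=D(\Gamma_b\|\Lambda_b)$ and $\mu=\mu_{T_b}$. From the definitions,
\begin{align*}
D_b&=\kappa_b-\Psi_{b-1}+\E\big[-\log\mu(\bar Z_{\Omega_{b-1}})\big],\\
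\Psi_b&=\E\big[-\log\mu(\bar Z_{\Omega_{b-1}})\big]+\E\big[-\log\mu(\bar Z_{\mathcal C_b}|\bar Z_{\Omega_{b-1}})\big].
\end{align*}
Subtraction yields the exact identity
\begin{align}
\Psi_b-\Psi_{b-1}+\kappa_b=D_b+\E\big[-\log\mu(\bar Z_{\mathcal C_b}|\bar Z_{\Omega_{b-1}})\big].
\label{eq:chain}
\end{align}
The last term is nonnegative. Summing over $b$, we obtain in particular
\begin{align}
\sum_bD_b\le n(k\log d+1).
\label{eq:Dsum}
\end{align}

\textit{Step 4: The last term of \eqref{eq:chain}.}
Let $(t,\alpha,z)$ be in the support of $\Lambda_b$. For $s\in\mathcal C_b$, let $u_s$ be the marginal at $s$ of the conditional distribution $\mu_t(\cdot|z)$ on $\mathcal C_b$. Define the \textit{label} of $s$ to be the function
\[
\hat u_s(y)=\delta\lceil u_s(y)/\delta\rceil+\delta .
\]
Labels take at most $c$ values, and $u_s+\delta\le\hat u_s\le u_s+2\delta$. For triples outside the support of $\Lambda_b$, assign a fixed default label. Call a triple in the support \textit{bad} if
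\[
\max_{w}\Big|\mu_t(w|z)-\prod_{s\in\mathcal C_b}u_s(w_s)\Big|>\delta^{km},
\]
where $w$ ranges over the arrays on $\mathcal C_b$.

Given $T_b=t$, the erasures are still i.i.d.\ and independent of the unerased array. We may thus apply Lemma \ref{lem:erase}, taking the free slots of the receivers $1,\dots,a$ as the disjoint subsets. The left side of that lemma is the mean of $D(\mu_t(\cdot|z)\|\prod_su_s)$ under $\Lambda_b$ given $t$. By the inequalities of Pinsker and Markov,
\[
\Lambda_b(\text{bad})\le\frac{(km)^2\,p_\delta((t_b-1)m)\log d}{2\delta^{2km}}.
\]
The right side tends to zero as $t_b\to\infty$. We choose $m_{j+1}/m_j$ so large that it is at most $e^{-m/\delta}$ for all but a fraction $\delta$ of the blocks. For each such block, \eqref{eq:dv} with $f=(m/\delta)\mathbf 1_{\text{bad}}$ gives $\Gamma_b(\text{bad})\le\delta(D_b+\log2)/m$. By \eqref{eq:Dsum},
\begin{align}
\frac1g\sum_b\Gamma_b(\text{bad})\le\delta(k\log d+3).
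\label{eq:bad}
\end{align}

If the triple is not bad, then for every $w$,
\[
\mu_t(w|z)\le\prod_su_s(w_s)+\delta^{am}\le\prod_s\hat u_s(w_s).
\]
If it is bad, we still have $\mu_t(w|z)\le1\le\delta^{-km}\prod_s\hat u_s(w_s)$. Consequently,
\begin{align}
\E\big[-\log\mu(\bar Z_{\mathcal C_b}|\bar Z_{\Omega_{b-1}})\big]\ge\E\Big[-\sum_{s\in\mathcal C_b}\log\hat u_s(\bar Z_s)\Big]-km\log\frac1\delta\ \Gamma_b(\text{bad}).
\label{eq:cross}
\end{align}

Now carry out this construction for every $a\in[k]$. For $l\le a$ and $i\in\mathcal B_b$, let $U^{(a)}_{l,i}$ be the label of the slot $(l,J_l(i))$ in the construction for $a$. Put
\[
V^{(a)}_{l,i}=\big(U^{(l)}_{l,i},U^{(l+1)}_{l,i},\dots,U^{(a)}_{l,i}\big).
\]
Let $\tau_b$ be the joint type of
\[
\big(V^{(k)}_{1,i},\dots,V^{(k)}_{k,i},X_i,\bar Y_{1,i},\dots,\bar Y_{k,i}\big)_{i\in\mathcal B_b}.
\]
This is a random distribution on an alphabet of size at most $c$, and it is the same for all $a$. Under $\tau_b$, we denote the coordinates by $V_l^{(k)},X,Y_l$, and the corresponding parts of $V_l^{(k)}$ by $V_l^{(a)}$. Every label has total mass at most $1+2d\delta$. Hence Gibbs' inequality gives, for every realization,
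\begin{align}
-\sum_{s\in\mathcal C_b}\log\hat u_s(\bar Z_s)
&=-\sum_{l\le a}\sum_{i\in\mathcal B_b}\log U^{(a)}_{l,i}(\bar Y_{l,i})\nonumber\\
&\ge m\sum_{l\le a}H_{\tau_b}(Y_l|V_l^{(a)})-2kd\delta m.
\label{eq:gibbs}
\end{align}

\textit{Step 5: The term $D_b$.}
Fix $a$ again. Under $\Lambda_b$, condition on $t$, on the set $\mathcal C_b$ and on $z$. For $l\le a'\le a$, the label given to a slot $(l,s)\in\mathcal C_b$ in the construction for $a'$ depends only on $t$ and on the parts of $\mathcal C_b$ and $z$ at the receivers $1,\dots,a'$. All these labels are therefore fixed by the conditioning.

What remains random at each receiver $l\le a$ is the bijection from $\mathcal B_b$ to its $m$ deleted slots. These bijections are independent and uniform. Lemma \ref{lem:types} thus applies to the sequences $(V^{(a)}_{l,i})_{i\in\mathcal B_b}$, $l\le a$. Take $f$ in \eqref{eq:dv} to be $m$ times the total correlation of their joint type. This gives
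\begin{align}
D_b\ge m\,\E\,\TC_{\tau_b}\big(V^{(a)}_{[a]}\big)-c\log(m+1).
\label{eq:tc}
\end{align}
Sum \eqref{eq:chain} over $b$ and use \eqref{eq:bad}--\eqref{eq:tc}. Since $\delta\log(1/\delta)\to0$ and $\sum_b\kappa_b\le\delta n$,
\[
\Psi_g\ge m\sum_b\E\Big[\TC_{\tau_b}\big(V^{(a)}_{[a]}\big)+\sum_{l\le a}H_{\tau_b}(Y_l|V^{(a)}_l)\Big]-n\,o_\delta .
\]
By definition, $nh_{l,j}=m\sum_b\E H_{\tau_b}(Y_l)$. Substitution in \eqref{eq:start} yields
\begin{align}
\sum_{l\le a}I(M;Z_l)\le m\sum_b\E\,G_{\tau_b}\big(V^{(a)}_{[a]}\big)+n\,o_\delta,\qquad a\in[k].
\label{eq:single}
\end{align}

\textit{Step 6: The types nearly obey the channel.}
Put $\tau_b^*(v,x,y)=\tau_b(v,x)\bar W(y|x)$ and $\xi_b=\|\tau_b-\tau_b^*\|_1\in[0,2]$. Let $\mathcal F_i$ be generated by $(M,\Pi,X^i,Y^i,\bar Y^i)$. The labeling rules were defined using $Q$, but they are fixed functions. For $i\in\mathcal B_b$, the vector $\mathbf V_i=(V^{(k)}_{l,i})_{l\in[k]}$ depends only on $M$, $\Pi$ and the erased outputs of earlier blocks. It is therefore $\mathcal F_{(b-1)m}$-measurable. For each $(v,x,y)$,
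\[
m(\tau_b-\tau_b^*)(v,x,y)=\sum_{i\in\mathcal B_b}\mathbf 1\{\mathbf V_i=v,X_i=x\}\big(\mathbf 1\{\bar Y_i=y\}-\bar W(y|x)\big).
\]
Under $P$, the summands are martingale differences bounded by one, whether or not there is feedback. Hence $\E_P[\xi_b|\mathcal F_{(b-1)m}]\le c/\sqrt m$. Applying Hoeffding's lemma block by block, we get, for $\theta>0$,
\[
\E_P\exp\Big(\theta\sum_b\big(\xi_b-c/\sqrt m\big)\Big)\le e^{g\theta^2/2}.
\]
Now use \eqref{eq:dv} and \eqref{eq:budget} with $\theta=\sqrt{2\gamma m}$:
\[
\frac1g\sum_b\E_Q\,\xi_b\le\frac c{\sqrt m}+\sqrt{2\gamma m}\le\frac c{\sqrt{m_0}}+\sqrt{2\gamma L}.
\]
The functions $\tau\mapsto G_\tau(V^{(a)}_{[a]})$ are bounded and uniformly continuous on a simplex which depends only on $(\delta,W)$. If $m_0$ is large enough and $\gamma L$ is small enough, replacing $\tau_b$ by $\tau_b^*$ therefore changes the right side of \eqref{eq:single} by at most $n\delta$.

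\textit{Step 7: Combining the bounds.}
Replacing $\bar W$ by $W$ in $\tau_b^*$ can only increase $G(V^{(a)}_{[a]})$, by data processing. Lemma \ref{lem:nest} then gives, for every $b$ and every realization,
\[
\sum_a(\lambda_a-\lambda_{a+1})\,G_{\tau_b^*}\big(V^{(a)}_{[a]}\big)\le\beta(\lambda),
\]
where $\lambda_{k+1}=0$. Multiply \eqref{eq:single} by $\lambda_a-\lambda_{a+1}$ and sum over $a$. These weights are nonnegative and add up to $\lambda_1\le1$, so
\[
\sum_l\lambda_lI_Q(M;Z_l)\le n\big(\beta(\lambda)+o_\delta\big).
\]
A sufficiently small $\delta$ proves the theorem.

\section{Proof of Lemma \ref{lem:types}}
\label{ap:types}

Let $\nu_l$ be the type of $v_l$. The permuted sequences are independent and uniform on their type classes, and the $l$th class has at least $(m+1)^{-|\mathcal V_l|}e^{mH(\nu_l)}$ elements \cite{ck}. A joint type $\nu$ with marginals $\nu_l$ is realized by at most $e^{mH(\nu)}$ collections of sequences. Therefore
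\[
P(\tau=\nu)\le(m+1)^{\sum_l|\mathcal V_l|}e^{-m\TC_\nu(V_{[a]})}.
\]
There are at most $(m+1)^{\prod_l|\mathcal V_l|}$ joint types, and summing over them proves the claim.

\section{Proof of Lemma \ref{lem:erase}}
\label{ap:erase}

By the chain rule, and since conditioning reduces entropy,
\[
H(\bar Z_{\mathcal C}|\bar Z_{\Omega\setminus\mathcal C})\ge\sum_{s\in\mathcal C}H(\bar Z_s|\bar Z_{\Omega\setminus\{s\}}).
\]
We have $|\mathcal C|\le km$. It thus suffices to prove that, for each $s$ in the $a$ subsets,
\begin{align}
\E_{\mathcal C}\big[H(\bar Z_s|\bar Z_{\Omega\setminus\mathcal C})\,\big|\,s\in\mathcal C\big]-H(\bar Z_s|\bar Z_{\Omega\setminus\{s\}})\le km\,p_\delta(N-m)\log d .
\label{eq:oneslot}
\end{align}
For $\mathcal A\subseteq\Omega\setminus\{s\}$, put $\phi(\mathcal A)=H(\bar Z_s|Z_{\mathcal A})\in[0,\log d]$. Let $\mathcal O$ be the set of unerased positions in $\Omega\setminus\{s\}$. The left side of \eqref{eq:oneslot} equals $\E\phi(\mathcal O\setminus\mathcal C)-\E\phi(\mathcal O)$, where $\mathcal C$ is independent of $\mathcal O$ and is conditioned to contain $s$.

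We compare the distributions of $\mathcal O\setminus\mathcal C$ and $\mathcal O$. Each has independent intersections with the $a$ subsets and with the rest of $\Omega$. On the rest of $\Omega$ the two distributions agree. Within one subset, with $s$ removed, both intersections are uniform given their size. The size is $\mathrm{Bin}(N-m,1-\delta)$ for $\mathcal O\setminus\mathcal C$. For $\mathcal O$ it is $\mathrm{Bin}(N,1-\delta)$ or $\mathrm{Bin}(N-1,1-\delta)$, which is the former variable plus an independent variable with values in $\{0,\dots,m\}$.

By unimodality, a $\mathrm{Bin}(N-m,1-\delta)$ variable and its shift by one are at total variation distance $p_\delta(N-m)$. Each subset therefore contributes at most $m\,p_\delta(N-m)$ to the total variation distance between the two distributions. This proves \eqref{eq:oneslot}.

\section{Proof of Lemma \ref{lem:nest}}
\label{ap:nest}

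We use the expansion
\begin{align}
G(U_{[j]})=\sum_{l\le j}\big[I(U_l;Y_l)-I(U_l;U_{[l-1]})\big].
\label{eq:expand}
\end{align}
We claim that for each $a\in[k]$ there are $U_1,\dots,U_a$, with $U_l$ a function of $V_l^{(a)}$, such that
\begin{align}
G(U_{[j]})\ge G\big(V^{(j)}_{[j]}\big)\qquad\text{for all }j\le a.
\label{eq:claim}
\end{align}
For $a=1$, take $U_1=V_1^{(1)}$. Suppose that the claim holds for some $a<k$, and write $S_l=V_l^{(a+1)}$ for $l\le a+1$. Let $j^*$ be the largest $j\in\{0,\dots,a\}$ with $G(U_{[j]})\ge G(S_{[j]})$. Define
\[
U'=(U_1,\dots,U_{j^*},S_{j^*+1},\dots,S_{a+1}).
\]
Each $U_l'$ is a function of $S_l$. For $j\le j^*$, inequality \eqref{eq:claim} holds for $U'$ because it holds for $U$. For $j>j^*$, \eqref{eq:expand} and data processing give
\[
G(U'_{[j]})=G(U_{[j^*]})+\sum_{l=j^*+1}^{j}\big[I(S_l;Y_l)-I(S_l;U'_{[l-1]})\big]\ge G(S_{[j]}).
\]
For $j=a+1$, this is the required inequality. For $j^*<j\le a$, the choice of $j^*$ gives $G(S_{[j]})>G(U_{[j]})\ge G(V^{(j)}_{[j]})$. The claim follows by induction.

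Take $a=k$, and let $r_l$ be the $l$th summand in \eqref{eq:expand}. By \eqref{eq:claim}, the left side of the lemma is at most $\sum_l\lambda_lr_l$. Replace by a constant every $U_l$ with $r_l<0$. The corresponding summands become zero and the others do not decrease, so we may assume that $r_l\ge0$ for all $l$. For every $\mathcal S\subseteq[k]$,
\[
\sum_{l\in\mathcal S}r_l\le\sum_{l\in\mathcal S}\big[I(U_l;Y_l)-I(U_l;U_{\mathcal S\cap[l-1]})\big]=G(U_{\mathcal S}).
\]
Hence $(r_1,\dots,r_k)\in\mathcal R_0$, and $\sum_l\lambda_lr_l\le\beta(\lambda)$.

\section{Proof of Theorem \ref{th:cap}}
\label{ap:cap}

\subsection{Converse}

The set $\mathcal R$ is compact and convex, and it is closed under decreasing coordinates within $\mathbb R_+^k$. If $\ell(R)\notin\mathcal R$, there are therefore $\lambda\in[0,1]^k$ and $\epsilon>0$ with
\[
\sum_l\lambda_l\ell_l(R)\ge\beta(\lambda)+2\epsilon .
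\]
Take $L,n_0,\gamma$ from Theorem \ref{th:info}, and decrease $\gamma$ so that $k\gamma<\epsilon$. A code used with independent uniform $L$-frame permutations is an $(n,L)$-system with $M=(M_1,\dots,M_r)$. Let $\mathcal E$ be the event that all decoders are correct. Suppose that $n\ge n_0$ and $P(\mathcal E)\ge e^{-\gamma n}$.

Under $Q=P(\cdot|\mathcal E)$, each value of $M_{\mathcal D_l\cup\mathcal K_l}$ has probability at most $e^{\gamma n}$ times its uniform probability. Its entropy is thus within $\gamma n$ of the maximum, and $H_Q(M_{\mathcal D_l}|M_{\mathcal K_l})\ge n(\ell_l(R)-\gamma)$. Moreover, under $Q$ the demanded messages are a function of $(Z_l,M_{\mathcal K_l})$. Hence
\[
I_Q(M;Z_l)\ge I_Q(M_{\mathcal D_l};Z_l|M_{\mathcal K_l})=H_Q(M_{\mathcal D_l}|M_{\mathcal K_l})\ge n(\ell_l(R)-\gamma).
\]
It follows that $\sum_l\lambda_lI_Q(M;Z_l)>n(\beta(\lambda)+\epsilon)$, which contradicts Theorem \ref{th:info}. This proves part i). If $\Delta_n\to\infty$, every vector of $L$-frame permutations is admissible for large $n$. The converse statements in parts ii) and iii) follow.

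\subsection{Achievability}

Feedback and side information are not used. Receiver $l$ treats $M_{\mathcal D_l}$ as its own message. These messages may be dependent, but the random coding bound below holds for each fixed message tuple.

Let $R^{(1)},\dots,R^{(p)}\in\mathcal R_0$, and let $\alpha_1,\dots,\alpha_p$ be positive weights with sum one. Assume that either $p=1$ or $\Delta_n=o(n)$. For any $\eta>0$, we construct codes which deliver to receiver $l$ a message of asymptotic rate
\[
\sum_q\alpha_q\max\{R^{(q)}_l-2\eta,0\}.
\]
Letting $\eta\to0$ and taking closures then proves the direct statements in parts ii) and iii).

\textit{An ideal transmission.}
Divide $[n]$ into consecutive intervals $\mathcal I_q$ of lengths $n_q=\alpha_qn+O(1)$, and split each receiver's message among them. Fix an admissible $\pi$. The map $\pi_l^{-1}$ sends all but $o(n)$ times of $\mathcal I_q$ into $\mathcal I_q$: there are at most $2\Delta_n$ exceptions, and there are none if $p=1$. Extend this partial map to a permutation $\sigma_{l,q}$ of $\mathcal I_q$. In the ideal transmission, time $i\in\mathcal I_q$ occupies slot $\sigma_{l,q}(i)$ at receiver $l$.

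Let $(U_{[k]},X)$ be the variables associated with $R^{(q)}$, and put
\[
r_l=I(U_l;Y_l)-R_l^{(q)}+\eta .
\]
Then $\sum_{l\in\mathcal S}r_l>\TC(U_{\mathcal S})$ for every nonempty $\mathcal S$. For each receiver $l$ and each value of its submessage, draw $\lceil e^{n_qr_l}\rceil$ independent words, indexed by the slots in $\mathcal I_q$, with i.i.d.\ $P_{U_l}$ entries. For each $l$, the encoder selects a word $u_l$ of the actual submessage, so that the sequences $(u_{l,\sigma_{l,q}(i)})_{i\in\mathcal I_q}$, $l\in[k]$, are jointly $\epsilon'$-typical. It then generates the input from these sequences, symbol by symbol, according to $P_{X|U_{[k]}}$.

Say that the ideal transmission \textit{succeeds} if such words exist in every interval and the following hold whenever a submessage has positive rate:
\begin{itemize}
\item the selected word is jointly $\epsilon$-typical with the receiver's ideal observation;
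\item no word of any other value of the submessage is jointly $3\epsilon$-typical with that observation.
\end{itemize}
For fixed $\pi$, the rearranged words are again independent with i.i.d.\ entries, so Lemma \ref{lem:cover} shows that the selection is possible with probability tending to one. If $\epsilon'$ is small compared with $\epsilon$, the first condition holds with probability tending to one by the law of large numbers. There are at most $e^{n_q(I(U_l;Y_l)-\eta)+O(1)}$ words of other submessage values, and they are independent of the observation. Each is jointly $3\epsilon$-typical with it with probability at most $e^{-n_q(I(U_l;Y_l)-\eta/2)}$, provided that $\epsilon$ is small and $n$ is large. Hence the failure probability, averaged over the codebooks, is at most some $\zeta_n\to0$ which does not depend on $\pi$.

\textit{One list of codebooks for all permutations.}
For each $\pi$, a random collection of codebooks has failure probability at most $2\zeta_n$ with probability at least $1/2$. Draw $n^2$ independent collections. Since $(n!)^k2^{-n^2}<1$ for large $n$, there is a fixed list of $n^2$ collections which contains a good one for every admissible $\pi$. The transmitter uses a collection which is good for the actual $\pi$. It remains to tell the receivers its index.

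\textit{Sending the index.}
Consider a receiver $l$ with a positive rate. There are inputs $x_l,x_l'$ and an output $y_l$ with $W_l(y_l|x_l)\ne W_l(y_l|x_l')$. Put $w_l=\lceil n^{l/(k+1)}\rceil$. By the Gilbert--Varshamov bound, for large $n$ there are $n^2$ words in $\{x_l,x_l'\}^{w_l}$ at pairwise distance at least $w_l/4$. The transmitter overwrites the inputs at the times $\pi_l(1),\dots,\pi_l(w_l)$ with the word which represents the index. If several receivers claim the same time, the one with the smallest $l$ has priority. Thus at most $w_1+\dots+w_{l-1}=o(w_l)$ symbols of the word for receiver $l$ are lost.

For any two of these words, there is a set of at least $w_l/8$ slots on which one word equals $x_l$ and the other equals $x_l'$. The receiver decides between the two words by comparing the frequency of $y_l$ on this set with the midpoint of $W_l(y_l|x_l)$ and $W_l(y_l|x_l')$. By Hoeffding's inequality, the transmitted word loses a given comparison with probability at most $e^{-c'w_l}$ for some $c'>0$, even after $o(w_l)$ alterations. It therefore wins all its comparisons with probability tending to one, uniformly in $\pi$, and the receiver learns the index.

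\textit{Decoding.}
Couple the actual and the ideal transmissions so that the outputs agree at all times which were not overwritten. The two observations of each receiver then differ in $o(n)$ slots, uniformly in $\pi$. This changes every joint type on $\mathcal I_q$ by $o(1)$. In each interval, the receiver outputs the submessage which has a word jointly $2\epsilon$-typical with its actual observation. For large $n$, this decision is unique and correct whenever the ideal transmission succeeds and the index is decoded correctly. Hence $\min_\pi P_c(\pi)\to1$.

\section{Proof of Corollary \ref{cor:ens}}
\label{ap:ens}

For fixed decoders $\phi_1,\dots,\phi_k$, let $f(\phi_1,\dots,\phi_k)$ be the largest probability of correct decoding on the synchronous channel over all feedback encoders. In the permuted model, the encoder may be optimized separately for each permutation vector. Part i) of Theorem \ref{th:cap} therefore gives
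\[
\E_\Pi\, f(\phi_1\circ\Pi_1,\dots,\phi_k\circ\Pi_k)\le e^{-\gamma n}
\]
for all large $n$ and all choices of the decoders. By independence and permutation invariance, $(\Phi_l\circ\Pi_l)_{l\in[k]}$ has the same distribution as $(\Phi_l)_{l\in[k]}$. Averaging over the decoders yields $\E f(\Phi_1,\dots,\Phi_k)\le e^{-\gamma n}$.

\end{document}
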